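# The Exact Threshold for Borel Value Functions in Multistage Stochastic Programming under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate value functions of a multistage stochastic program have Borel versions if the objective is Hölder continuous in the decisions, uniformly over all scenarios. Dommel and Pichler derive this from the Kolmogorov continuity theorem. That theorem needs only a moment condition, namely Hölder continuity with exponent $\alpha\in(0,1]$ in $L^p$, $p\ge1$.

We determine when the moment condition suffices, for nonnegative, integrable objectives which are continuous in the decisions. With unconstrained scalar decisions and horizon $T$, a Borel version at stage $t\le T-2$ is guaranteed if and only if $\alpha p>T-t-1$ or $\alpha=p=T-t-1=1$. In all other cases, every lower semianalytic function with values in $[0,1]$ is the value function of a $C^\infty$ objective with independent Gaussian noise.

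The threshold is an instance of a dichotomy for general Orlicz increment conditions and closed constraints on the decisions at stages $t+1,\dots,T-1$. For Hölder increments with $\alpha<1$, the dividing line is the existence of a pointwise majorizing measure on the feasible set.

**Keywords:** multistage stochastic optimization · measurability · Kolmogorov continuity theorem · majorizing measures

## 1 Introduction

Dynamic equations and verification theorems in multistage optimization are statements about value functions. These functions are integrated and composed with policies, so their measurability has to be settled first.

Dommel and Pichler [5, Theorem 4.2] define the value functions as essential infima. They obtain jointly Borel versions if the objective satisfies
$$|v(x,u)-v(x,u')|\le C\,|u-u'|^\alpha \tag{1.1}$$
for all scenarios $x$ and all nearby decisions $u$, $u'$. Their tool is Kolmogorov's continuity theorem, applied to the $t+1$ decisions made up to stage $t$. This suggests replacing (1.1) by Kolmogorov's own hypothesis,
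$$\|v(X,u)-v(X,u')\|_p\le C\,|u-u'|^\alpha\qquad\text{for }|u-u'|\le1. \tag{1.2}$$
One might expect the requirement to be $\alpha p>t+1$.

We show that the critical quantity is instead $T-t-1$, the number of decisions strictly between the present and the last stage. For nonnegative, integrable objectives which are continuous in unconstrained decisions, Borel versions exist if $\alpha p>T-t-1$. At and below the threshold they can fail to exist, apart from one boundary case. They fail even for smooth objectives with Gaussian noise and attained optima. Hence no fixed number of moments can replace (1.1) for all horizons.

Non-Borel value functions go back to Blackwell [3] and Strauch [11], whose examples have discontinuous data. Bertsekas and Shreve [2] show that value functions of Borel models are lower semianalytic. Our smooth examples produce every $[0,1]$-valued function of this class. Positive results usually rest on semicontinuity together with boundedness or compactness, cf. [2, Chapter 8] and Evstigneev [6]. Pennanen, Perkkiö and Rásonyi [10] relax compactness to a condition on horizon functions. These are sufficient conditions, and we are not aware of an earlier exact threshold in terms of moments.

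Our main result ties measurability to sample boundedness under increment conditions, as studied by Hahn and Klass [8], Talagrand [12] and Bednorz [1]. Within the class of problems specified below, an increment condition guarantees Borel versions exactly if the feasible set is a countable union of compact sets on which it implies a maximal inequality. For (1.2), the critical value of $\alpha p$ is the packing dimension of the feasible set.

We consider all nonanticipative policies subject to a closed constraint, whereas [5] admits general classes of policies. Our counterexamples violate (1.1) and do not contradict that paper.

**Outline.** Section 2 fixes the setting, and Section 3 proves the dichotomy. Section 4 evaluates it for Hölder increments and contains the smooth examples. Section 5 treats value processes and additive costs, which have thresholds of their own.

## 2 Mathematical setting

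Let $X=(X_1,\dots,X_T)$ be a real-valued process and let $u=(u_0,\dots,u_T)\in\mathbb R^{T+1}$ collect the decisions. The decision $u_s$ is made after observing $X_{:s}=(X_1,\dots,X_s)$. We fix a stage $0\le t\le T-2$, set $m:=T-t-1$, and write
$$u=(a,y,w),\qquad a=u_{0:t},\quad y=u_{t+1:T-1}\in\mathbb R^m,\quad w=u_T.$$
Throughout, $|\cdot|$ is the maximum norm and $B(y,r)$ is the closed ball.

### 2.1 Informal description

Pathwise, the value function at stage $t$ reads
$$\mathbb E_{X_{t+1}}\inf_{u_{t+1}}\cdots\mathbb E_{X_{T-1}}\inf_{u_{T-1}}\ \mathbb E_{X_T}\inf_w\ v(X,a,y,w).$$
Regularity of a continuous $v\ge0$ can be lost in three steps. The infimum over $w$ is only upper semicontinuous. Without an integrable majorant, its expectation may vanish on a complicated $G_\delta$ set. Minimizing over $y$ then projects this set.

Condition (1.2) tests deterministic decisions only. It may overlook narrow spikes at random locations, which a policy can find once it has observed the location. The question is whether the increment condition leaves room for such spikes.

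### 2.2 Mathematical exposition

Let $Y\subset\mathbb R^m$ be closed and nonempty. A *policy* is a Borel map $\pi=(\pi_{t+1},\dots,\pi_T)\colon\mathbb R^T\to Y\times\mathbb R$ which is nonanticipative, i.e., $\pi_s$ depends on $x_{:s}$ only. For a $\sigma(X_{:t})$-measurable random vector $A$ in $\mathbb R^{t+1}$ put
$$\boldsymbol v_t(A):=\operatorname*{ess\,inf}_\pi\ \mathbb E\bigl(v(X,A,\pi(X))\mid X_{:t}\bigr).$$
For constant $A=a$ this is the value function of [5, Definition 4.1].

**Definition 2.1** (Borel version). A Borel function $W\colon\mathbb R^t\times\mathbb R^{t+1}\to[0,\infty]$ is a *Borel version* of $\boldsymbol v_t$ if $W(X_{:t},a)=\boldsymbol v_t(a)$ a.s. for every $a$.

Let $\Phi\colon[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. The Orlicz norm is
$$\|\xi\|_\Phi:=\inf\{c>0:\mathbb E\,\Phi(|\xi|/c)\le1\}.$$
It dominates $\|\xi\|_1$, and it equals $\|\xi\|_p$ for $\Phi(r)=r^p$. Let $\rho$ be a metric which induces the usual topology of $Y$. A *field* is a random continuous function $Z=(Z_y)_{y\in Y}$ on some probability space, and
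$$[Z]:=\sup_{y\ne y'}\frac{\|Z_y-Z_{y'}\|_\Phi}{\rho(y,y')}.$$

**Definition 2.2** (Admissible objective). A Borel function $v\colon\mathbb R^T\times\mathbb R^{t+1}\times Y\times\mathbb R\to[0,\infty)$ is *admissible* if

1. it is continuous in $(y,w)$,
2. $\mathbb E\,v(X,u)<\infty$ for every $u$, and
3. $[v(X,a,\cdot,w)]\le1$ for every $a$ and $w$.

**Definition 2.3** (Tame sets). A compact set $K\subset Y$ is *tame* if
$$\gamma(K):=\sup\Bigl\{\mathbb E\max_{y,y'\in K}|Z_y-Z_{y'}|:\ Z\text{ is a field with }[Z]\le1\Bigr\}<\infty.$$

Singletons are tame. Finite unions of tame sets are tame, by the triangle inequality.

A function $f$ is *lower semianalytic* if all sets $\{f<c\}$ are analytic. Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$, and $\mathbb R$ has analytic subsets which are not Borel, cf. Kechris [9, Section 14].

We use two further known results. The first is a special case of Brown and Purves [4, Corollary 1], applied to $\arctan g$.

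**Lemma 2.4** (Selection). *Let $D$ be a Borel subset of a product of two Polish spaces, with compact sections $D_z$. Let $g\colon D\to[0,\infty]$ be Borel and lower semicontinuous on each section. Then $\{z:D_z\ne\emptyset\}$ is Borel, and a Borel map on this set selects a minimizer of $g$ in each $D_z$.*

**Theorem 2.5** (Bednorz [1, Theorem 1.1]). *Let $\mu$ be a probability measure with full support on a compact metric space $(K,\rho)$ of diameter $D$. Every continuous process on $K$ with $\|Z_y-Z_{y'}\|_\Phi\le\rho(y,y')$ satisfies*
$$\mathbb E\max_{y,y'\in K}|Z_y-Z_{y'}|\le32\sup_{y\in K}\int_0^D\Phi^{-1}\Bigl(\frac1{\mu\{\rho(\cdot,y)\le\varepsilon\}}\Bigr)\,d\varepsilon.$$

## 3 The dichotomy for general increment conditions

Our main result states that there are only two possibilities.

**Theorem 3.1** (Dichotomy).

*(i) Suppose that $Y$ is a countable union of tame sets. Then $\boldsymbol v_t$ has a Borel version for every process $X$ and every admissible objective.*

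*(ii) Suppose that it is not, and let $X_1,\dots,X_T$ be independent and standard Gaussian. For every lower semianalytic $f\colon\mathbb R^{t+1}\to[0,1]$ there is an admissible objective with*
$$\boldsymbol v_t(a)=f(a)\quad\text{a.s., for every }a.$$
*For each $a$ the essential infimum is attained. The objective is continuous in $u$ and satisfies*
$$\|v(X,u)\|_\Phi\le2,\qquad\|v(X,u)-v(X,u')\|_\Phi\le\rho(y,y')+\min\bigl(1,|(a,w)-(a',w')|\bigr).\tag{3.1}$$
*If $f$ is not Borel, then $\boldsymbol v_t$ has no Borel version.*

We prepare the proof in the next three subsections.

### 3.1 Existence of Borel versions

Exhausting the feasible set by compact sets is a standard device. Here the truncation has to be nonanticipative, and the compact sets need not be products. We therefore use a different truncation level at each stage.

**Proposition 3.2.** *Let $K_1\subset K_2\subset\cdots$ be nonempty compact sets with union $Y$. Let $v\ge0$ be Borel and continuous in $(y,w)$, and set $M_n(x,a):=\max_{y\in K_n}v(x,a,y,0)$. There is a Borel function $W$ such that $W(X_{:t},A)=\boldsymbol v_t(A)$ a.s. for every $\sigma(X_{:t})$-measurable $A$ with*
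$$\mathbb E\bigl(M_n(X,A)\mid X_{:t}\bigr)<\infty\quad\text{a.s., for all }n.\tag{3.2}$$

*Proof.* Fix Borel kernels $P_s(dx_s\mid x_{:s-1})$ for the conditional laws of $X$. Let $P(\cdot\mid x_{:t})$ be the composition of $P_{t+1},\dots,P_T$, and put
$$J_\pi(x_{:t},a):=\int v(x,a,\pi(x))\,P(dx_{t+1:T}\mid x_{:t}).$$
Then $J_\pi(X_{:t},A)$ is a version of $\mathbb E(v(X,A,\pi(X))\mid X_{:t})$. Let $L_n:=K_n\times[-n,n]$, and let $L_n^s$ be its projection on the coordinates $t+1,\dots,s$.

*Step 1: compact problems.* Fix $n$ and start with $g_T:=v$. For $s=T,\dots,t+1$ define
$$G_s(x_{:s},a,u_{t+1:s-1}):=\min_{u_s:\ u_{t+1:s}\in L_n^s}g_s(x_{:s},a,u_{t+1:s}),\qquad g_{s-1}:=\int G_s\,P_s(dx_s\mid x_{:s-1}).$$
These functions are lower semicontinuous in the decisions after stage $t$, by compactness and Fatou's lemma. By Lemma 2.4 they are Borel, and there are Borel minimizers.

Set $W_n:=g_t$. Backward induction gives $J_\pi\ge W_n$ for every policy with values in $L_n$. Inserting the minimizers successively gives policies $\pi^n(\cdot,a)$ which attain $W_n(\cdot,a)$ and are jointly Borel in $(x,a)$. We define $W:=\inf_nW_n$.

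*Step 2: truncation.* Fix $(x_{:t},a)$ such that every $M_n$ is integrable for $P(\cdot\mid x_{:t})$. We claim that $J_\pi\ge W$ at this point for every policy $\pi$.

Let $\varepsilon>0$. By dominated convergence we can choose $1=n_t\le n_{t+1}\le\dots\le n_T$, one after the other, so that
$$\int M_{n_{s-1}}\,\mathbf 1_{\{\pi\notin L_{n_s}\}}\,dP(\cdot\mid x_{:t})\le\varepsilon,\qquad s=t+1,\dots,T.$$
Let $\tau$ be the first $s$ with $\pi_{t+1:s}\notin L^s_{n_s}$, and $\tau=\infty$ if there is none. The event $\{\tau=s\}$ is determined by $x_{:s}$, and on it $\pi_{t+1:s-1}$ is an initial segment of a point of $K_{n_{s-1}}$.

Let $\pi'$ follow $\pi$ before $\tau$. On $\{\tau=s\}$ it continues with such a point, chosen by Lemma 2.4, and ends with $w=0$. Then $\pi'$ is a policy with values in $L_{n_T}$. On $\{\tau=s\}\subset\{\pi\notin L_{n_s}\}$ its cost is at most $M_{n_{s-1}}$. Hence
$$W\le J_{\pi'}\le J_\pi+(m+1)\varepsilon,$$
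which proves the claim.

Under (3.2), Step 2 gives $\boldsymbol v_t(A)\ge W(X_{:t},A)$. For the converse, write $A=\bar a(X_{:t})$ with $\bar a$ Borel, and use the countably many policies $x\mapsto\pi^n(x,\bar a(x_{:t}))$. ∎

### 3.2 Spike trees

We write $\sigma$ for finite strings of positive integers, $|\sigma|$ for the length, and $\sigma j$ for the extension of $\sigma$ by $j$. The initial segments of $\beta\in\mathbb N^{\mathbb N}$ are $\beta|n$. In this subsection and the next, $X$ is standard Gaussian.

**Definition 3.3** (Spike tree). Let tolerances $\varepsilon_\sigma>0$, $\sigma\ne\emptyset$, be given. Consider Borel functions $\varphi_\sigma\colon\mathbb R^T\times Y\to[0,1]$ which are continuous in $y$ and do not depend on $x_T$, with $\varphi_\emptyset=1$. They form a *spike tree* if the following hold.

- (T1) For all $x$ and $\sigma$, the sets $\{\varphi_{\sigma j}(x,\cdot)>0\}$, $j\in\mathbb N$, are pairwise disjoint subsets of $\{\varphi_\sigma(x,\cdot)=1\}$.
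- (T2) For each $\beta\in\mathbb N^{\mathbb N}$ there is a nonanticipative Borel map $y_\beta\colon\mathbb R^T\to Y$ with $\varphi_{\beta|n}(x,y_\beta(x))=1$ for all $x$ and $n$.
- (T3) For $\sigma\ne\emptyset$, both $[\varphi_\sigma(X,\cdot)]$ and $\sup_y\|\varphi_\sigma(X,y)\|_\Phi$ are at most $\varepsilon_\sigma$.

The next lemma is a smooth form of Suslin's representation of analytic sets.

**Lemma 3.4.** *Let $f\colon\mathbb R^{t+1}\to[0,1]$ be lower semianalytic. There are Lipschitz $C^\infty$ functions $f_\sigma$ with $f_\emptyset=0$, $f_\sigma\le f_{\sigma j}\le1$ and*
$$f(a)=\min_{\beta\in\mathbb N^{\mathbb N}}\ \sup_nf_{\beta|n}(a).$$

*Proof.* The set $\{(a,r):f(a)\le r\le1\}$ is analytic and nonempty. It is thus the image of a continuous map $(h_1,h_2)$ on $\mathbb N^{\mathbb N}$.

For $|\sigma|=n\ge1$, let $E_\sigma$ be the image under $h_1$ of the sequences starting with $\sigma$, and let $r_\sigma$ be the infimum of $h_2$ over these sequences. Mollify the indicator of the $1/(2n)$-neighborhood of $E_\sigma$. This gives a smooth Lipschitz function $\kappa_\sigma$ with values in $[0,1]$, equal to $1$ on $E_\sigma$ and to $0$ at distance at least $1/n$ from $E_\sigma$. Set
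$$f_\sigma:=1-(1-r_\sigma)\prod_{k=1}^n\kappa_{\sigma|k}.$$
These functions increase along every branch. By continuity of $h_1$ and $h_2$, the limit of $f_{\beta|n}(a)$ is $h_2(\beta)$ if $a=h_1(\beta)$, and it is $1$ otherwise. The minimum over $\beta$ is $f(a)$. ∎

**Proposition 3.5.** *If spike trees exist for all tolerances, then the conclusions of Theorem 3.1 (ii) hold. If $Y=\mathbb R^m$ and the trees consist of $C^\infty$ functions, then the objective is $C^\infty$ in $(x,u)$.*

*Proof.* Take $f_\sigma$ from Lemma 3.4. Let $\theta\colon\mathbb R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,-1]$ and $\theta=1$ on $[0,\infty)$. Put $\zeta_\emptyset:=1$ and enumerate the other strings. For the $i$-th string $\sigma$ choose a smooth $\zeta_\sigma\ge0$, supported in $[i,i+1]$, with $\mathbb E\,\zeta_\sigma(X_T)=1$. We define $v:=v^{(1)}+v^{(2)}$ by
$$\begin{aligned}v^{(1)}(x,a,y)&:=\sum_{\sigma}\sum_j\zeta_{\sigma j}(x_T)\bigl(f_{\sigma j}(a)-f_\sigma(a)\bigr)\varphi_{\sigma j}(x,y),\\ v^{(2)}(x,y,w)&:=\sum_\sigma\zeta_\sigma(x_T)\Bigl(\varphi_\sigma(x,y)-\sum_j\theta(w-j)\,\varphi_{\sigma j}(x,y)\Bigr).\end{aligned}\tag{3.3}$$
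For bounded $x_T$ and $w$ only finitely many terms occur. So $v$ is Borel and continuous in $u$, and it is smooth if the tree is. By (T1), each bracket in $v^{(2)}$ is nonnegative, and thus $v\ge0$.

*The tolerances.* The coefficients of $\varphi_{\sigma j}$ in $v^{(1)}$ and $v^{(2)}$ are
$$\zeta_{\sigma j}\,(f_{\sigma j}-f_\sigma)\qquad\text{and}\qquad\zeta_{\sigma j}-\zeta_\sigma\,\theta(w-j).$$
They do not depend on the tree. For some constant $C_{\sigma j}$, both are bounded by $C_{\sigma j}$ in absolute value, and their increments in $(a,w)$ are bounded by $C_{\sigma j}\min(1,|(a,w)-(a',w')|)$, uniformly in $x_T$.

Choose the tree so that $2\sum_{\sigma\ne\emptyset}C_\sigma\varepsilon_\sigma\le1$. The only remaining term is $\zeta_\emptyset\varphi_\emptyset=1$. Hence (T3) and the triangle inequality give (3.1) for $v$, and also for $v^{(1)}$ and $v^{(2)}$ separately. In particular, $v$ is admissible.

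*The last stage.* Let $\underline v$ arise from $v$ by replacing $\theta$ with $1$, so that $v\ge\underline v$. Given $(x,y)$, only finitely many $\sigma$ have $\zeta_\sigma(x_T)\ne0$, and each has at most one $j$ with $\varphi_{\sigma j}(x,y)>0$. Therefore $v=\underline v$ for all large $w$. The least $w\in\mathbb N$ with $v=\underline v$ is a Borel function $w^*(x,y)$.

Integrating $\underline v$ with respect to $X_T$, term by term, gives
$$H(x,a,y)=\sum_\sigma\sum_j(f_{\sigma j}-f_\sigma)\,\varphi_{\sigma j}+\sum_\sigma\Bigl(\varphi_\sigma-\sum_j\varphi_{\sigma j}\Bigr).$$

*The intermediate stages.* By (T1), the strings with $\varphi_\sigma(x,y)>0$ are the initial segments of a single finite or infinite sequence. If this sequence is finite, the second sum telescopes to $1$, and $H\ge1\ge f(a)$. If it is an infinite sequence $\beta$, then all $\varphi_{\beta|n}(x,y)$ equal $1$. The second sum then vanishes, and $H=\sup_nf_{\beta|n}(a)\ge f(a)$.

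As $X_T$ is independent of $X_{:T-1}$, every policy satisfies
$$\mathbb E\bigl(v(X,a,\pi(X))\mid X_{:T-1}\bigr)\ge f(a).\tag{3.4}$$
Equality holds for $\pi(x)=\bigl(y_\beta(x),w^*(x,y_\beta(x))\bigr)$, where $\beta$ attains the minimum in Lemma 3.4. Thus $\boldsymbol v_t(a)=f(a)$.

Finally, if $W$ is a Borel version, then $f(a)=\mathbb E\,W(X_{:t},a)$ is Borel by Tonelli's theorem. ∎

### 3.3 Spikes from the failure of the maximal inequality

Assume that $Y$ is not a countable union of tame sets. We first localize this property, as in the Cantor–Bendixson theorem. Open sets are understood relative to $Y$.

Let $Y_0$ be the union of all open sets which can be covered by countably many tame sets. By the Lindelöf property, $Y_0$ has such a cover as well. So the closed set $F:=Y\setminus Y_0$ is nonempty. If $O$ is open and $O\cap F$ lies in a tame set, then $O\subset Y_0$. Consequently,
$$\text{no tame set contains a nonempty, relatively open subset of }F.\tag{3.5}$$
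In particular, $F$ has no isolated points.

A large expected maximum may be due to rare events. A change of measure turns it into a spike which is present in every scenario.

**Lemma 3.6.** *Let $O$ be an open set which meets $F$, and let $\varepsilon>0$. There is a field $\psi$ with $[\psi]\le\varepsilon$ and $\sup_y\|\psi_y\|_\Phi\le\varepsilon$ such that every path*

1. *takes values in $[0,1]$ and vanishes outside $O$, and*
2. *equals $1$ on some open set which meets $F$.*

*Proof.* Pick $y_0\in O\cap F$ and $0<r\le1/2$ such that $\{\rho(\cdot,y_0)\le2r\}$ is a compact subset of $O$. The set $K:=F\cap\{\rho(\cdot,y_0)\le r\}$ is not tame, by (3.5). Put $\lambda:=6/\varepsilon$. There is a field $Z$ with $[Z]\le1$ for which
$$S:=\max_{y\in K}|Z_y-Z_{y_0}|\qquad\text{satisfies}\qquad\mathbb E\,S>2\lambda.$$

Let $\eta(y):=\min\bigl(1,(2-\rho(y,y_0)/r)_+\bigr)$ and $Z'_y:=\eta(y)\,|Z_y-Z_{y_0}|$. Then $\|Z'_y\|_\Phi\le2r\le1$ and $\max_KZ'=S$. Moreover,
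$$|Z'_y-Z'_{y'}|\le|Z_y-Z_{y'}|+r^{-1}\rho(y,y')\,|Z_{y'}-Z_{y_0}|.$$
Unless $\eta$ vanishes at both points, we may assume $\rho(y',y_0)\le2r$ by symmetry. It follows that $[Z']\le3$.

Choose $R<\infty$ with $c:=\mathbb E\,(S\,\mathbf 1_{\{\lambda\le S\le R\}})\ge\lambda$. On the event $\{\lambda\le S\le R\}$ consider the probability measure $d\tilde P:=c^{-1}S\,dP$. If $\|\xi\|_\Phi\le b$ under $P$, then convexity and $\lambda/S\le1$ give
$$\tilde{\mathbb E}\,\Phi\Bigl(\frac{\lambda|\xi|}{Sb}\Bigr)\le\frac\lambda c\,\mathbb E\,\Phi\Bigl(\frac{|\xi|}b\Bigr)\le1.$$
So $\xi/S$ has norm at most $b/\lambda$ under $\tilde P$.

Under $\tilde P$, the field $\psi:=\min(1,2Z'/S)$ therefore satisfies $[\psi]\le6/\lambda$ and $\|\psi_y\|_\Phi\le2/\lambda$. It vanishes outside $O$. It equals $1$ on the open set $\{Z'>S/2\}$, which meets $K$. ∎

*Proof of Theorem 3.1.* For (i), choose the sets $K_n$ of Proposition 3.2 tame, and let $y_0\in K_1$. Then
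$$\mathbb E\,M_n(X,a)\le\mathbb E\,v(X,a,y_0,0)+\gamma(K_n)<\infty,$$
so (3.2) holds for every constant $A=a$.

For (ii), it suffices by Proposition 3.5 to build a spike tree with given tolerances. Let $\mathcal O$ be the list of those members of a countable base of $Y$ which meet $F$. For $N\in\mathcal O$ and a string $\sigma$, choose pairwise disjoint open sets $O_1,O_2,\ldots\subset N$ which meet $F$ and have $|\cdot|$-diameter at most $2^{-|\sigma|}$. This is possible because $F$ has no isolated points.

Apply Lemma 3.6 to $O_j$ and $\varepsilon_{\sigma j}$. The paths with properties 1 and 2 form a Borel subset of the Polish space $C(Y)$. We may thus realize the field as a Borel map $\psi_{N,\sigma j}$ from $[0,1]$, with Lebesgue measure, into this subset.

Let $\xi_\sigma$ be independent uniform random variables, each a Borel function of $X_{t+1}$. Fix $N_\emptyset\in\mathcal O$ and define recursively
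$$\varphi_{\sigma j}:=\psi_{N_\sigma,\sigma j}(\xi_{\sigma j}),\qquad N_{\sigma j}:=\text{the first set in }\mathcal O\text{ on which }\varphi_{\sigma j}=1.$$
Then (T1) holds by construction.

The set $N_\sigma$ is independent of $\xi_{\sigma j}$. Hence the inequalities $\mathbb E\,\Phi(\cdot)\le1$ which express (T3) hold conditionally on $N_\sigma$, and therefore unconditionally.

For (T2), mark one point in each member of $\mathcal O$. The sets $N_{\beta|n}$ decrease and their diameters tend to zero. Their marked points converge to some $y_\beta\in Y$, which is a Borel function of $x_{t+1}$ and thus nonanticipative. By continuity, all $\varphi_{\beta|n}$ equal $1$ at $y_\beta$. ∎

## 4 Specific increment conditions

From now on $\rho(y,y')=|y-y'|^\alpha$ with $0<\alpha\le1$, and $1\le p<\infty$. For $\alpha<1$ we shall use the estimate
$$\sum_{k\ge0}2^{-k\alpha}\min(1,2^kr)\le C_\alpha\,r^\alpha,\qquad r\ge0,\tag{4.1}$$
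which follows by splitting the sum at $2^kr=1$.

### 4.1 Unconstrained decisions

Let $Y=\mathbb R^m$. We denote by $\mathcal K(\alpha,p)$ the class of problems $(X,v)$ for which $v\ge0$ is Borel and continuous in $u$, $\mathbb E\,v(X,u)<\infty$ for all $u$, and (1.2) holds for some $C$.

**Definition 4.1.** The pair $(\alpha,p)$ is *supercritical in dimension $d$* if $\alpha p>d$ or $\alpha=p=d=1$.

**Theorem 4.2** (Threshold for Kolmogorov's condition). *Let $0\le t\le T-2$. The value function $\boldsymbol v_t$ has a Borel version for every problem in $\mathcal K(\alpha,p)$ if and only if $(\alpha,p)$ is supercritical in dimension $T-t-1$.*

*Otherwise, every lower semianalytic $f\colon\mathbb R^{t+1}\to[0,1]$ is the value function of a problem in $\mathcal K(\alpha,p)$ with a $C^\infty$ objective, independent standard Gaussian noise and attained optima.*

The first of the following lemmas is essentially Kolmogorov's. The second uses the logarithmic cutoff known from the critical Sobolev embedding. Random translation of a fixed function is a classical way to test continuity criteria, cf. [8].

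**Lemma 4.3.** *Let $(\alpha,p)$ be supercritical in dimension $d$. Let $Z$ be a continuous, integrable process on $\mathbb R^d$ with $\|Z_z-Z_{z'}\|_p\le C|z-z'|^\alpha$ for $|z-z'|\le1$. Then $\mathbb E\max_{|z|\le n}|Z_z|<\infty$ for every $n$.*

*Proof.* By the triangle inequality, the increment bound holds on the entire cube with a larger constant. If $\alpha p>d$, apply Theorem 2.5 with normalized Lebesgue measure. The integrand is $O(\varepsilon^{-d/(\alpha p)})$, which is integrable.

Now let $\alpha=p=d=1$. The variations of $Z$ along the dyadic partitions of $[-n,n]$ have expectation at most $2nC$. They increase to the total variation, which bounds the oscillation. ∎

**Lemma 4.4.** *Suppose that $(\alpha,p)$ is not supercritical in dimension $m$, and let $\varepsilon,r>0$. There is a smooth $\psi\colon\mathbb R^m\to[0,1]$, supported in $B(0,r)$ and equal to $1$ near $0$, with*
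$$\|\psi\|_{L^p(\mathbb R^m)}\le\varepsilon\qquad\text{and}\qquad\|\psi(\cdot+h)-\psi\|_{L^p(\mathbb R^m)}\le\varepsilon|h|^\alpha\quad\text{for all }h.$$

*Proof.* Let $\chi\colon\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Set
$$\chi_k:=\chi(2^k\,\cdot),\qquad\psi:=\frac1N\sum_{k=N+1}^{2N}\chi_k.$$
For large $N$, only the increment bound needs an argument.

If $\alpha<1$, then $m/p\ge\alpha$ gives
$$\|\chi_k(\cdot+h)-\chi_k\|_{L^p}\le C\,2^{-k\alpha}\min(1,2^k|h|).$$
By (4.1), the increment of $\psi$ has norm at most $C'N^{-1}|h|^\alpha$.

If $\alpha=1$, then $p<m$ or $p=m>1$. The gradients of the $\chi_k$ are nonzero on disjoint sets. In both cases,
$$\|\nabla\psi\|_{L^p}^p=C\,N^{-p}\sum_{k=N+1}^{2N}2^{k(p-m)}\longrightarrow0.$$
The increment of $\psi$ has norm at most $C|h|\,\|\nabla\psi\|_{L^p}$. ∎

*Proof of Theorem 4.2.* In the supercritical case, Lemma 4.3 gives (3.2) for $K_n=[-n,n]^m$ and constant $A$. Proposition 3.2 provides the Borel version.

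In the other case, let tolerances be given and put $\psi_\emptyset:=1$. We choose the functions $\psi_\sigma$ recursively, as translates of functions from Lemma 4.4 with $\varepsilon=\varepsilon_\sigma$, centered on the last coordinate axis. The interior of $\{\psi_\sigma=1\}$ meets this axis. It thus contains infinitely many disjoint balls centered on the axis, with radii at most $2^{-|\sigma|}$. Let $\psi_{\sigma j}$ be supported in the $j$-th ball and have the same center.

Along a branch $\beta$ the centers converge to a point $z_\beta$ of the axis, and $\psi_{\beta|n}(z_\beta)=1$ for all $n$. Define
$$\varphi_\sigma(x,y):=\psi_\sigma(y-x_{t+1:T-1}),\qquad y_\beta(x):=x_{t+1:T-1}+z_\beta.\tag{4.2}$$
Properties (T1) and (T2) are immediate. Property (T3) holds because the Gaussian density is at most $1$. Proposition 3.5 yields a smooth objective, and (3.1) implies (1.2) with $C=2$. ∎

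*Remark 4.5* (The Hölder exponent). Theorem 4.2 of [5] also provides Hölder exponents below $\alpha/(t+2)$. Under (1.1), each $J_\pi(x_{:t},\cdot)$ inherits the modulus of $v$. So does $W(x_{:t},\cdot)$ where it is finite, and this routine observation gives the full exponent $\alpha$ in our setting.

In contrast, no finite $p$ in (1.2) ensures continuity. Let $\xi_j(X_T)$ be uniform on an interval of length $2^j$, where these intervals are at distance at least $2$ from each other. Set
$$v(x,u):=1-\sum_{j\ge1}\min(1,j|u_0|)\,\bigl(1-|w-\xi_j(x_T)|\bigr)_+.$$
The $j$-th term is Lipschitz in $L^p$ with constant $O(j2^{-j/p})$. Hence $v$, which has values in $[0,1]$, satisfies (1.2) with $\alpha=1$ for every finite $p$. Its value function is $\mathbf 1_{\{u_0=0\}}$.

### 4.2 Constrained decisions and majorizing measures

We return to a general closed set $Y$ and a general $\Phi$. For a probability measure $\mu$ on $\mathbb R^m$ put
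$$I_\mu(y):=\sum_{k\ge0}2^{-k\alpha}\,\Phi^{-1}\Bigl(\frac1{\mu(B(y,2^{-k}))}\Bigr).$$

**Theorem 4.6.** *Let $0<\alpha<1$. The value function $\boldsymbol v_t$ has a Borel version for all processes and all admissible objectives if and only if there is a probability measure $\mu$ with*
$$I_\mu(y)<\infty\qquad\text{for every }y\in Y.\tag{4.3}$$
*For $\alpha=1$, condition (4.3) remains sufficient.*

By Theorem 3.1, this amounts to describing the countable unions of tame sets. Such descriptions of tameness belong to the theory of majorizing measures of Fernique and Talagrand [12]. We include the argument for the form needed here.

*Proof. Sufficiency.* The function $I_\mu$ is lower semicontinuous, as the balls are closed. Hence $Y$ is the union of the compact sets $K=\{y\in Y:|y|\le n,\ I_\mu(y)\le n\}$, $n\in\mathbb N$.

Fix a nonempty one, and let $\mu'$ be the image of $\mu$ under a Borel nearest point map onto $K$. For $y\in K$ we have $\mu'(B(y,2r))\ge\mu(B(y,r))$. Split the integral in Theorem 2.5, for $\mu'$, at the points $2^{(1-k)\alpha}$. It is then bounded by $(4+D)I_\mu(y)\le(4+D)n$. So $K$ is tame.

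*Test fields.* Let $K$ be tame and nonempty, and let $Q_k(y)$ be the half-open dyadic cube of side $2^{-k}$ which contains $y$. Let $\xi$ have a law $\nu$ with finite support in $K$. Define
$$\lambda_k(y):=\Phi^{-1}\Bigl(\frac1{\nu(Q_k(y))}\Bigr),\qquad Z^k_y:=2^{-k\alpha}\lambda_k(\xi)\,\bigl(1-2^k|y-\xi|\bigr)_+.$$
Each dyadic cube $Q$ of side $2^{-k}$ has $\|\lambda_k(\xi)\mathbf 1_{\{\xi\in Q\}}\|_\Phi\le1$, and $B(y,2^{-k})$ meets at most $3^m$ such cubes. Therefore, for any $\alpha\le1$,
$$\|Z_y^k\|_\Phi\le3^m2^{-k\alpha},\qquad\|Z^k_y-Z^k_{y'}\|_\Phi\le2\cdot3^m\,2^{-k\alpha}\min(1,2^k|y-y'|).\tag{4.4}$$

*Necessity.* Let $D_n\subset K$ contain one point from each dyadic cube of side $2^{-n}$ which meets $K$. With $\Gamma(s):=-\int_s^1\Phi^{-1}(1/r)\,dr$, maximize
$$\sum_{k=0}^n2^{-k\alpha}\sum_Q\Gamma(\nu(Q))$$
over the probability measures $\nu$ on $D_n$. The inner sum runs over the dyadic cubes of side $2^{-k}$ which meet $K$.

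A maximizer $\nu_n$ exists by upper semicontinuity. It charges every point of $D_n$, because $\Gamma'(0+)=\infty$. So all partial derivatives agree at $\nu_n$. For $\nu=\nu_n$, this says that
$$\sum_{k=0}^n2^{-k\alpha}\lambda_k(y)=c_n\qquad\text{for all }y\in K,$$
with a constant $c_n$.

The field $Z:=\sum_{k\le n}Z^k$ satisfies $Z_\xi=c_n$. By (4.1) and (4.4), $[Z]$ and $\sup_y\|Z_y\|_\Phi$ are bounded by a constant $C=C(m,\alpha)$. Hence $c_n\le C(1+\gamma(K))$.

Let $\mu_K$ be a weak limit point of $(\nu_n)$. Since $Q_k(y)\subset B(y,2^{-k})$, the portmanteau theorem for closed sets and Fatou's lemma give $I_{\mu_K}\le C(1+\gamma(K))$ on $K$.

Finally, let $Y=\bigcup_iK_i$ with $K_i$ tame, and set $\mu:=\sum_{i\ge1}2^{-i}\mu_{K_i}$. Concavity of $\Phi^{-1}$ gives $I_\mu\le2^iI_{\mu_{K_i}}$, and (4.3) follows. ∎

Let $N_k(K)$ count the dyadic cubes of side $2^{-k}$ which meet $K$. The upper box dimension of $K$ is $\limsup_kk^{-1}\log_2N_k(K)$. The *packing dimension* $\dim_PY$ is the infimum of all $s$ such that $Y$ is a countable union of compact sets of upper box dimension at most $s$, cf. Falconer [7, Chapter 3].

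**Corollary 4.7** (Packing dimension). *Let $\Phi(r)=r^p$ and $0<\alpha\le1$. Case (i) of Theorem 3.1 holds if $\alpha p>\dim_PY$, and case (ii) holds if $\alpha p<\dim_PY$.*

*Proof.* For a nonempty compact $K\subset Y$, let $\nu^k$ be the uniform law on the set $D_k$ from the preceding proof.

Suppose that $N_k(K)=O(2^{ks})$ with $s<\alpha p$, and take $\mu$ proportional to $\sum_k(k+1)^{-2}\nu^k$. On $K$ we have
$$I_\mu\le C\sum_k(k+1)^{2/p}\,2^{-k(\alpha-s/p)}<\infty.$$
The sufficiency argument shows that $K$ is tame. This proves the first assertion.

Conversely, let $K$ be tame, and use the single field $Z^k$ with $\nu=\nu^k$. By (4.4), $[Z^k]\le2\cdot3^m$. Hence
$$2^{-k\alpha}N_k(K)^{1/p}=Z_\xi^k\le2\cdot3^m(1+\gamma(K)).$$
Tame sets thus have upper box dimension at most $\alpha p$, which proves the second assertion. ∎

## 5 The value process

The value process and the verification theorem of [5] substitute adapted decisions $U_{:t}=(U_0,\dots,U_t)$, with $U_0$ deterministic, into the value function. The null set in Definition 2.1 may depend on $a$, so a Borel version need not permit this substitution. In this section the decisions are unconstrained.

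### 5.1 Versions along policies

**Definition 5.1.** A Borel version $W$ is *faithful* if $W(X_{:t},U_{:t})=\boldsymbol v_t(U_{:t})$ a.s. for every adapted $U_{:t}$.

**Theorem 5.2.** *Let $0\le t\le T-2$. The value function $\boldsymbol v_t$ has a faithful Borel version for every problem in $\mathcal K(\alpha,p)$ if and only if $(\alpha,p)$ is supercritical in dimension $T-1$.*

*Proof.* Assume supercriticality, and let $K_n=[-n,n]^m$ and $r\ge n$. On the $\sigma(X_{:t})$-measurable event $\{|U_{1:t}|\le r\}$ we have
$$M_n(X,U_{:t})\le\max_{z\in[-r,r]^{T-1}}v(X,U_0,z,0).$$
The right-hand side is integrable by Lemma 4.3. Letting $r\to\infty$ gives (3.2), and Proposition 3.2 applies.

Otherwise, take the smooth example of Theorem 4.2 for stage $0$, with a non-Borel $f$. Each point $z_\beta$ in (4.2) lies on the last coordinate axis. The optimal policies of that example therefore begin with $U_s=X_s$ for $1\le s\le T-2$, whatever $u_0$ is. From (3.4) and its equality case we obtain
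$$\boldsymbol v_t(u_0,X_1,\dots,X_t)=f(u_0).$$
A faithful Borel version would make $f(u_0)=\mathbb E\,W\bigl(X_{:t},(u_0,X_{:t})\bigr)$ Borel, a contradiction. ∎

*Remark 5.3.* For $T-t-1<\alpha p\le T-1$, every problem in $\mathcal K(\alpha,p)$ has a Borel version at stage $t$. For some smooth problems, however, no Borel version gives the correct value along all policies.

### 5.2 Additive objective functions

For costs with bounded lag, a number of moments which does not depend on the horizon is enough.

**Corollary 5.4.** *Let $1\le\ell<T$ and $v(x,u)=\sum_{r=\ell}^Tc_r(x,u_{r-\ell:r})$, where each $(X,c_r)$ belongs to $\mathcal K(\alpha,p)$. If $(\alpha,p)$ is supercritical in dimension $\ell$, then every $\boldsymbol v_t$, $t\le T-2$, has a faithful Borel version. Otherwise $\boldsymbol v_0$ can be non-Borel for $T=\ell+1$, with smooth costs and Gaussian noise.*

*Proof.* We repeat Step 2 of Proposition 3.2 with $K_n=[-n,n]^m$, and continue with zeros from stage $\tau$ on. On $\{\tau=s\}$, the costs $c_r$ with $r<s$ are unchanged, and the others have last argument $0$. So the cost increases by at most $M'_{n_{s-1}}$, where
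$$M'_n(x,a):=\sum_{r=\ell}^T\max\bigl\{c_r(x,z,0):z\in\mathbb R^\ell,\ |z|\le n+|a|\bigr\}.$$
By Lemma 4.3, for almost every $x_{:t}$ these functions are $P(\cdot\mid x_{:t})$-integrable for all $n$ and $a$ simultaneously. The proof goes through with $M'_n$ in place of $M_n$, for every $A$.

For the second assertion, take $t=0$ and $m=\ell$ in Theorem 4.2. In (3.3), $v^{(1)}$ depends on $u_{0:\ell}$ and $v^{(2)}$ on $u_{1:\ell+1}$. Both are nonnegative and satisfy (3.1). ∎

## 6 Summary

For nonnegative, integrable objectives which are continuous in the decisions, an increment condition guarantees Borel value functions exactly if it yields maximal inequalities on countably many compact sets covering the feasible intermediate decisions. If it does not, every lower semianalytic function with values in $[0,1]$ occurs as a value function.

For Kolmogorov's condition and unconstrained scalar decisions, the critical value of $\alpha p$ is $T-t-1$ for Borel versions and $T-1$ for faithful versions. For additive costs with lag $\ell$ and arbitrary horizon it is $\ell$. The critical value itself is insufficient, unless it equals $1$ and $\alpha=p=1$. Smooth objectives with Gaussian noise show that none of these thresholds can be lowered.
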